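\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[table]{xcolor}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title[Asymptotically Perfect Permutation Codes]{Asymptotically Perfect Permutation Codes of Fixed Radius Under the Kendall $\tau$, Ulam and Hamming Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{94B25; 94B65; 94B75; 05D40}
\keywords{Rank modulation, Kendall $\tau$-distance, permutation codes, covering codes, approximate tilings.}

\begin{abstract}
We prove that, for every fixed $t$, Kendall $\tau$-balls of radius $t$ tile $S_n$ up to gaps and overlaps of total size $o(n!)$. Hence the sphere bound is asymptotically exact for covering codes, and also for codes that correct all but a vanishing proportion of the errors at each codeword. For $t=1$ both optimal sizes are $(1+o(1))(n-1)!$. The corresponding statements hold for the Ulam, Hamming and transposition metrics. They follow from one theorem on channels whose errors are local, of a fixed size and spread over many coordinates. The construction is probabilistic, and the codes need not have minimum distance $2t+1$.
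\end{abstract}
\maketitle

\section{Introduction}
In rank modulation, a group of $n$ flash memory cells stores the order of their charges \cite{JSB}. A code is therefore a subset of $S_n$, the group of permutations $\pi=[\pi(1),\ldots,\pi(n)]$ of $[n]=\{1,\ldots,n\}$. The \emph{Kendall $\tau$-distance} between two permutations is the least number of exchanges of neighbouring entries that turn one into the other. If a step may exchange any two entries we get the \emph{transposition distance}, and if it may move one entry to any other place we get the \emph{Ulam distance}. The \emph{Hamming distance} counts the positions in which two permutations differ. Once a metric and a radius $t$ are fixed, we write $b_n$ for the size of a ball of radius $t$ in $S_n$. A code is \emph{perfect} if the balls around its codewords partition $S_n$, and then it has $n!/b_n$ codewords.

Let $P(n,d)$ be the largest size of a code with minimum Kendall $\tau$-distance at least $d$. We have $P(n,3)\leq (n-1)!$, with equality only for a perfect code. Equality is impossible for primes $n>4$ and for $4\leq n\leq 10$ (see \cite{EW,BE}). Abdollahi, Bagherian, Jafari, Khatami, Parvaresh and Sobhani \cite{A} derived integer programs from the packing equation in the group algebra. They proved that $P(p,3)\leq (p-1)!-\lceil p/3\rceil+2$ for primes $p\geq 11$, and they excluded perfect codes for $n=14,15$. There are also nonexistence results for larger radii \cite{WWYF} and for the transposition metric \cite{RT}. These results do not say whether a positive proportion of $S_n$ must be wasted.

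The classical constructions do waste such a proportion. The codes of Jiang, Schwartz and Bruck \cite{JSB} guarantee about $\frac12(n-1)!$ codewords for $t=1$, and the loss in \cite{BM,WZYG} grows faster than $t!$. For covering codes, the general upper bound is $(1+\ln b_n)\,n!/b_n$ (see \cite[Theorem 4]{FSB}, and \cite{HW} for the Hamming metric). In the Kendall $\tau$-metric the logarithm can be removed by placing binary covering codes in the subgroup generated by $(1,2),(3,4),\ldots$, but this uses only about $2^{-t}$ of each ball. We show that no constant factor has to be lost.

\begin{thm}\label{main}
Fix $t\geq 1$ and give $S_n$ the Kendall $\tau$, Ulam, transposition or Hamming metric, with $t\geq2$ in the last case. The following hold as $n\to\infty$.
\begin{enumerate}
\item There are codes of size $(1+o(1))\,n!/b_n$ such that all but $o(n!)$ permutations are within distance $t$ of exactly one codeword.
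\item The least size of a code with covering radius at most $t$ is $(1+o(1))\,n!/b_n$.
\item There are codes of size $(1+o(1))\,n!/b_n$ in which, for every codeword, all but $o(b_n)$ points of its ball lie in the ball of no other codeword.
\end{enumerate}
\end{thm}

If the stored word is replaced by a uniformly random point of its ball, the codes in (3) can be decoded with failure probability $o(1)$. Their size is asymptotically the largest possible for this task, because decoding regions are disjoint. They need not have minimum distance $2t+1$, so Theorem \ref{main} gives no new bound on $P(n,2t+1)$ itself. Table \ref{tab} summarizes the Kendall $\tau$ case.

\begin{table}[ht]
\begin{tabular}{|l|c|c|}
\hline
 & $t=1$ & fixed $t\geq 2$\\
\hline
Almost all errors corrected, LB & $1/2$ \cite{JSB} & $1/((2t+1)\,t!)$ \cite{WZYG}\\
\hline
Almost all errors corrected, optimum & \cellcolor{black!15}$1$ & \cellcolor{black!15}$1$\\
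\hline
Covering, general UB & $\ln n$ \cite{FSB} & $t\ln n$ \cite{FSB}\\
\hline
Covering, optimum & \cellcolor{black!15}$1$ & \cellcolor{black!15}$1$\\
\hline
\end{tabular}
\medskip
\caption{{\small Code sizes divided by $n!/b_n$, up to a factor $1+o(1)$. Gray entries are proved here. The codes in the first row correct all errors, and \cite{WZYG} takes $n-2$ to be a prime power.}}\label{tab}
\end{table}

For radius one in Hamming spaces over finite fields, asymptotically perfect packings and coverings are due to Kabatyanskii and Panchenko \cite{KP}; see \cite{KSV,Bin} for further work on covering densities in Hamming spaces. We use none of these results. We do borrow three ideas: linearly dependent sets in the layers of a cube, as used by Ellis, Ivan and Leader \cite{EIL}; the addition of codewords in small random rounds, due to R\"odl \cite{R}; and the recursive completion of a partial covering from \cite{CEK,KSV}.

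In Section 2 we construct auxiliary objects, called separated families, from random matrices. In Section 3 we use them to prove a general theorem on local channels, and we deduce Theorem \ref{main}. The general theorem also applies to error sets that are not balls (Corollary \ref{sets}).

\section{Preliminaries}
We multiply permutations from left to right, so that $g\pi=[\pi(g(1)),\ldots,\pi(g(n))]$. In each of our four metrics the ball of radius $t$ around $\pi$ is $B_t\pi$, where $B_t=B_t^{-1}$ is the ball around the identity. For $B\subseteq S_n$ let $\widehat B=\sum_{g\in B}g\in\mathbb{C}[S_n]$, and put $\|\sum a_gg\|=\sum|a_g|$. As in \cite{RT,A}, a code $C$ is perfect exactly when $\widehat{B_t}\widehat C=\widehat{S_n}$. The error in this equation is easy to compute.

\begin{prop}\label{norm}
If $B,C\subseteq S_n$ and $Y=S_n\setminus BC$, then
\[
\|\widehat B\widehat C-\widehat{S_n}\|=|B||C|-n!+2|Y|.
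\]
\end{prop}
\begin{proof}
The coefficients $a_g$ of $\widehat B\widehat C$ are non-negative integers with sum $|B||C|$. The difference $|a_g-1|-(a_g-1)$ is $2$ for $g\in Y$ and $0$ otherwise.
\end{proof}

From now on, subsets of a finite set are identified with their indicator vectors over $\F_2$. Thus $+$ denotes symmetric difference and $|x|$ is the weight of $x$.

\begin{defn}
Let $\mathcal F$ be a set of pairs $(p,E)$, where $p\in\F_2^K$ and $E$ is an $R$-subset of $[K]$. The \emph{target} of $(p,E)$ is $p+E$. For $y\in\F_2^K$, let $W(y)$ be the union of the sets $E$ over all pairs of $\mathcal F$ with target $y$. We call $\mathcal F$ \emph{separated} if
\[
E'\not\subseteq W(p+E)\qquad\text{whenever }(p,E),(p,E')\in\mathcal F\text{ and }E\neq E'.
\]
\end{defn}

We want a separated family that reaches almost all targets almost equally often, and that uses almost all sets $E$ at a typical one of its base points $p$. Two lemmas are needed. In the first, $\Sigma$ is the set of vectors in $\{0,1,-1\}^M$ with exactly $R$ non-zero entries. We regard these both as integer vectors and as distinct elements of $\Z_3^M$.

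\begin{lem}\label{signs}
Let $R\geq1$ and $0<\eta<1$. There are integers $\lambda\geq 1$, $M\geq R$ and sets $U,V\subseteq\Z_3^M$ such that
\begin{enumerate}
\item $|U|\geq(1-\eta)3^M$ and $|V|\,(2M)^R/R!\leq(1+\eta)\lambda3^M$;
\item for each $u\in U$ there is a set $\Sigma(u)\subseteq\Sigma$ of $\lambda$ vectors with pairwise disjoint supports such that $u-\sigma\in V$ for all $\sigma\in\Sigma(u)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\mu=(1+\eta/2)\lambda$, and put each element of $\Z_3^M$ in $V$ independently with probability $\mu/|\Sigma|$. Let $U$ consist of all $u$ for which a set $\Sigma(u)$ exists. For fixed $u$, the number of $\sigma\in\Sigma$ with $u-\sigma\in V$ is binomial with mean $\mu$. By Chebyshev's inequality it is less than $\lambda$ with probability at most $6/(\eta^2\lambda)$. The expected number of pairs of distinct such $\sigma$ with intersecting supports is at most $\mu^2R^2/M$. Choose $\lambda$, and then $M$, so large that these two bounds add up to at most $\eta/2$. Then $|U|\geq(1-\eta)3^M$ with probability at least $1/2$.

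As $M\to\infty$ we have $|\Sigma|\sim(2M)^R/R!$, and the mean $\mu3^M/|\Sigma|$ of the binomial variable $|V|$ tends to infinity. So the bound on $|V|$ holds with probability tending to $1$.
\end{proof}

\begin{lem}\label{matrix}
Let $k\geq2R$, and let $G$ be a uniformly random $k\times K$ matrix over $\F_q$. Call a subset of $[K]$ dependent if the corresponding columns are linearly dependent.
\begin{enumerate}
\item A given set of size $k+1-R$ is dependent with probability at most $q^{-R}/(1-1/q)$.
\item A given set of $k+1$ columns has rank $k$ with probability at least $1-1/q$. Given this event, their linear relations form a uniformly random line in $\F_q^{k+1}$.
\item Let $S\subseteq[K]$, and let $\mathcal E$ be a non-empty family of $R$-sets with $|S+E|=k+1-R$ for all $E\in\mathcal E$. There is an event of probability at least $1-1/q$, given which the events $\Delta_E=\{S+E\text{ is dependent}\}$ have a common probability $\theta\geq(1-1/q)q^{-R}$, and $\Pr(\Delta_E\cap\Delta_{E'})\leq\theta^2$ for disjoint $E,E'\in\mathcal E$.
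\end{enumerate}
\end{lem}
\begin{proof}
A union bound over relations shows that $l$ random vectors in $\F_q^{l'}$ are dependent with probability at most $q^{l-l'}/(q-1)$. This gives (1). Applied to rows, it gives the first assertion of (2). The second holds because the distribution of these columns is invariant under right multiplication by $GL_{k+1}(\F_q)$.

For (3), put $j=|E\setminus S|$. Then $|S|=k+1-2j$, so $j$ is the same for all $E\in\mathcal E$. Suppose that $j\geq1$. We condition on $S$ being independent, which has probability at least $1-1/q$, and expose the columns in $S$. The set $S+E$ consists of $k+1-R-j$ exposed columns and $j$ unexposed ones. Hence $\Delta_E$ has probability
\[
\theta=1-\prod_{i=R}^{R+j-1}(1-q^{-i})\geq q^{-R},
\]
whatever the exposed columns are. Disjoint sets $E,E'$ involve disjoint sets of unexposed columns, so their events are independent.

If $j=0$, we condition on $S$ having rank $k$. Now $\Delta_E$ says that the random line in (2) vanishes on $E$. Therefore
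\[
\theta=\frac{q^{k+1-R}-1}{q^{k+1}-1}\geq(1-1/q)q^{-R},\qquad
\Pr(\Delta_E\cap\Delta_{E'})=\frac{q^{k+1-2R}-1}{q^{k+1}-1}\leq\theta^2.\qedhere
\]
\end{proof}

\begin{thm}\label{separated}
For every $R\geq1$ and $\varepsilon>0$ there are integers $K\geq R$ and $\Lambda\geq1$, a set $T\subseteq\F_2^K$ and a separated family $\mathcal F\subseteq T\times\binom{[K]}{R}$ such that
\begin{enumerate}
\item each $y\in\F_2^K$ is the target of at most $\Lambda$ pairs of $\mathcal F$;
\item $|\mathcal F|\geq(1-\varepsilon)\Lambda2^K$;
\item $|T|\,K^R/R!\leq(1+\varepsilon)\Lambda2^K$.
\end{enumerate}
\end{thm}
\begin{proof}
Take $\eta$ small in terms of $\varepsilon$, and fix the objects given by Lemma \ref{signs}. We shall choose a large prime $q$ and then a large integer $L$. In this proof, constants in $O(\cdot)$ depend only on $R$ and $\eta$, and $o(1)$ refers to $L\to\infty$. Put $K=ML$ and $\rho=q^{-R|\Sigma|}$. Split $[K]$ into parts $I_1,\ldots,I_M$ of size $L$, and let
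\[
w(y)=(|y\cap I_1|,\ldots,|y\cap I_M|)\in\Z^M.
\]
For uniformly random $y$, the distribution of $w(y)$ modulo $3$ tends to the uniform one. Call $u\in\Z^M$ \emph{active} if its residue lies in $U$ and $|u_i-L/2|\leq L^{2/3}$ for all $i$. Thus $w(y)$ is active for at least $(1-\eta-o(1))2^K$ vectors $y$.

\smallskip
\emph{The set $T$.} Let $u$ be active, and write $\Sigma(u)$ for the set attached to its residue. Let $O_u$ be the union of the parts $I_i$ such that $\sigma_i=-1$ for some $\sigma\in\Sigma(u)$. Since the supports are disjoint, $I_i\cap O_u=\varnothing$ if $\sigma_i=1$ for some $\sigma\in\Sigma(u)$. The weight $|y+O_u|$ is the same for all $y$ with $w(y)=u$. Denote it by $k_u+1$, so that $k_u\sim K/2$. Comparing the parts one at a time gives
\begin{equation}\label{size}
|p+O_u|=k_u+1-R\qquad\text{if }u-w(p)\in\Sigma(u).
\end{equation}
Choose independent uniformly random $k_u\times K$ matrices $G_u$ over $\F_q$, one for each active $u$.

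Every $p$ whose vector $w(p)$ has residue in $V$ undergoes one test for each $\sigma\in\Sigma$. Put $u=w(p)+\sigma$. If $u$ is active and $\sigma\in\Sigma(u)$, the test is passed when $p+O_u$ is dependent in $G_u$. Otherwise it is passed with probability $q^{-R}$, independently of everything else. Let $T$ be the set of those $p$ that pass all their tests. Different tests of one $p$ use different matrices, so Lemma \ref{matrix}(1) gives
\begin{equation}\label{ET}
\mathbb E|T|\leq(1+O(1/q)+o(1))\,\rho\,2^K|V|/3^M.
\end{equation}

\emph{Good targets.} Let $u=w(y)$ be active and $\sigma\in\Sigma(u)$. Let $\mathcal E(y,\sigma)$ consist of the $R$-subsets of $y+O_u$ with one element in each part $I_i$ for which $\sigma_i\neq0$. There are $(1+o(1))(L/2)^R$ such sets $E$, and each has $w(y+E)=u-\sigma$. Call $y$ \emph{good} if the following hold.
\begin{itemize}
\item[(a)] The columns of $G_u$ in $y+O_u$ satisfy just one non-trivial relation up to scalars. The set $Z(y)\subseteq y+O_u$ on which its coefficients vanish has size at most $2K/q$.
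\item[(b)] For each $\sigma\in\Sigma(u)$, at least $(1-\eta)\rho(L/2)^R$ sets $E\in\mathcal E(y,\sigma)$ have $y+E\in T$.
\end{itemize}
We claim that $y$ is good with probability $1-O(1/q)-o(1)$. For (a) this follows from Lemma \ref{matrix}(2) and the law of large numbers.

For (b), fix $\sigma$. The points $y+E$ with $E\in\mathcal E(y,\sigma)$ have the same value of $w$, so they are tested with the same matrices. For each of these matrices $G_{u'}$, equation \eqref{size} allows us to apply Lemma \ref{matrix}(3) with $S=y+O_{u'}$. Condition on the resulting events, whose intersection has probability $1-O(1/q)$. The matrices remain independent. Hence the events $y+E\in T$ have a common probability, which is at least $(1-1/q)^{|\Sigma|}\rho$, and they have non-positive covariance for disjoint sets $E$. Only a proportion $o(1)$ of the pairs in $\mathcal E(y,\sigma)$ intersect, and $\rho$ does not depend on $L$. So if $(1-1/q)^{|\Sigma|}>1-\eta$, Chebyshev's inequality gives the count in (b) with conditional probability $1-o(1)$. A union bound over $\sigma$ proves the claim.

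By Markov's inequality, there are at least $(1-3\eta)2^K$ good vectors with probability $1-O(1/q)-o(1)$. Also $|T|\leq(1+\eta)\mathbb E|T|$ with probability at least $\eta/(1+\eta)$. For large $q$ and $L$ we may therefore fix an outcome with both properties. Put $\Lambda=\lceil(1-\eta)\lambda\rho(L/2)^R\rceil$. By \eqref{ET} and Lemma \ref{signs}(1),
\begin{equation}\label{Tbound}
|T|\frac{K^R}{R!}=|T|\Big(\frac L2\Big)^R\frac{(2M)^R}{R!}\leq\frac{(1+2\eta)(1+\eta)}{1-\eta}\,\Lambda2^K.
\end{equation}
For each good $y$, choose exactly $\Lambda$ of the pairs $(y+E,E)$ supplied by (b). Let $\mathcal F_0$ be the set of all chosen pairs.

\smallskip
\emph{Separation.} Let $(p,E)\in\mathcal F_0$ have target $y$, and put $u=w(y)$ and $\sigma=u-w(p)$. Since $p\in T$, the set $p+O_u=(y+O_u)\setminus E$ is dependent in $G_u$. Its relation must be the one in (a). It follows that $E\subseteq Z(y)$. It also follows that $Z(y)\setminus E$ is determined by $p$ and $\sigma$, being the zero set of the unique relation on $p+O_u$. Hence the set
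\[
Z_p=\bigcup_{E:\,(p,E)\in\mathcal F_0}\big(Z(p+E)\setminus E\big)
\]
has at most $2|\Sigma|K/q$ elements.

Obtain $\mathcal F$ from $\mathcal F_0$ by deleting all $(p,E)$ with $E\cap Z_p\neq\varnothing$. At most $(2R|\Sigma|/q)|T|K^R/R!$ pairs are deleted. By \eqref{Tbound}, this leaves $|\mathcal F|\geq(1-4\eta)\Lambda2^K$ when $q$ is large. For $(p,E)\in\mathcal F$ we have
\[
W(p+E)\subseteq Z(p+E)\subseteq E\cup Z_p.
\]
If also $(p,E')\in\mathcal F$, then $E'$ avoids $Z_p$, so $E'\subseteq W(p+E)$ forces $E'=E$. Thus $\mathcal F$ is separated, and (1)--(3) hold when $\eta$ is small enough.
\end{proof}

\section{Results}
We first isolate the properties of the errors that we use. In the next definition, $N(x)$ should be thought of as the set of words from which the received word $x$ may have come.

\begin{defn}\label{channel}
Let $\Omega$ be a finite set and $0<\gamma<1$. An \emph{$(r,\gamma)$-channel of degree $b\geq1$} is a non-empty set $X\subseteq\F_2^\Omega$, together with sets $N(x)\subseteq X$ for $x\in X$, such that
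\begin{itemize}
\item[(C1)] $|x+c|=r$ for all $c\in N(x)$;
\item[(C2)] if $x+F\in N(x)$, and $x'\in X$ agrees with $x$ on $F$, then $x'+F\in N(x')$;
\item[(C3)] $(1-\gamma)b\leq|N(x)|\leq b$, and each $c\in X$ lies in at most $b$ of the sets $N(x)$;
\item[(C4)] for all $x\in X$ and $\omega\in\Omega$, at most $\gamma b$ members of $N(x)$ differ from $x$ at $\omega$.
\end{itemize}
\end{defn}

\begin{thm}\label{general}
For every $r\geq1$ and $\varepsilon>0$ there is $\gamma>0$ with the following property. Every $(r,\gamma)$-channel of degree $b$ has a subset $C\subseteq X$ with $|C|\leq(1+\varepsilon)|X|/b$ such that $N(x)\cap C\neq\varnothing$ for all but at most $\varepsilon|X|$ points $x\in X$.
\end{thm}

We add codewords in rounds, and we accept a new codeword only if almost all of its ball is still uncovered. After an ordinary random round, such centres would be far too rare. We therefore divide each ball into a bounded number of boxes, and arrange that the availability of a box is a single event. Separation ensures that changing the centre within one box resamples the events of all the other boxes. As a result, a positive proportion of the centres remains usable in every round.

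\begin{proof}
Let $\eta>0$ be small in terms of $\varepsilon$. Choose $\delta>0$ and then an integer $m$ with
\[
\frac{\delta}{1-e^{-\delta}}\leq1+\eta,\qquad e^{-\delta m}\leq\eta.
\]
Take $K,\Lambda,T,\mathcal F$ from Theorem \ref{separated}, with $R=mr$ and with $\eta$ in place of $\varepsilon$. These are now constants. Asymptotic notation refers to $\gamma\to0$ and is uniform over all channels. Note that $b\geq1/\gamma$, by (C1), (C3) and (C4).

\smallskip
\emph{Step 1: Boxes.} Colour the elements of $\Omega$ independently and uniformly with colours from $[K]$. For an $r$-set $J\subseteq[K]$, let $Q_J(x)$ be the set of $c\in N(x)$ such that the set of colours of $x+c$ is $J$. Put $d=b\,r!/K^r$ and $\nu=\gamma^{1/(m+2)}$. By (C1) and (C4),
\begin{equation}\label{pairs}
|\{(c,c')\in N(x)^2 : (x+c)\cap(x+c')\neq\varnothing\}|\leq r\gamma b^2.
\end{equation}
Hence $|Q_J(x)|$ has mean $(1-O(\gamma))d$ and variance $O(\gamma d^2)$. We can thus fix a colouring for which all but $O(\gamma\nu^{-2})|X|$ points $x$ satisfy
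\begin{equation}\label{balanced}
(1-\nu)d\leq|Q_J(x)|\leq(1+\nu)d\qquad\text{for all }J.
\end{equation}
Let $X_0=X$. For $a\geq1$, let $X_a$ consist of those $x\in X_{a-1}$ that satisfy \eqref{balanced} and $|N(x)\setminus X_{a-1}|\leq\nu b$. By (C3), at most $|X\setminus X_{a-1}|/\nu$ points violate the last condition. So $|X\setminus X_m|=O(\gamma\nu^{-m-1})|X|=o(|X|)$.

For $Z\subseteq[K]$, write $x\sim_Zx'$ if $x$ and $x'$ agree at every coordinate whose colour is not in $Z$. Define $h(x)\in\F_2^K$ by recording the parity of the number of elements of $x$ of each colour, and adding a vector $h_0$. Here $h_0$ is uniformly random, the same for all $x$, and independent of all choices below. Then $h(x)$ is uniform, and $h(c)=h(x)+J$ for $c\in Q_J(x)$.

\smallskip
\emph{Step 2: The random code.} A \emph{label} is a tuple $\ell=(p;J_1,\ldots,J_m)$, where the $J_a$ are disjoint $r$-sets and $(p,J_1\cup\cdots\cup J_m)\in\mathcal F$. Its target is $y(\ell)=p+J_1+\cdots+J_m$. We write $J_{>a}=J_{a+1}\cup\cdots\cup J_m$, so that $J_{>a}\subseteq W(y(\ell))$. Put $D=\Lambda R!/(r!)^m$. Each $y$ is the target of at most $D$ labels, and there are at least $(1-\eta)2^KD$ labels in all.

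An \emph{$a$-pattern} $\kappa$ is obtained from a label by replacing $J_a$ with a blank. Write $\kappa[J]$ for the result of filling the blank with $J$, and $\mathcal J(\kappa)$ for the set of $J$ such that $\kappa[J]$ is a label. The vector $z(\kappa)=y(\kappa[J])+J$ does not depend on $J$. By Theorem \ref{separated}(3), the number of $a$-patterns is at most
\begin{equation}\label{patterns}
|T|\,(K^r/r!)^{m-1}\leq(1+\eta)2^KD\,d/b.
\end{equation}

Put $\theta_a=e^{-\delta(a-1)}/D$ for $1\leq a\leq m$, and make the following independent choices.
\begin{itemize}
\item For each $y\in\F_2^K$ and each class of $\sim_{W(y)}$, choose a \emph{selector}. It equals each label with target $y$ with probability $1/D$, and it is empty otherwise. Write $\xi(y,x)$ for the selector of the class of $x$.
\item For each $a$, each $a$-pattern $\kappa$ and each class of $\sim_{J_{>a}}$, toss a \emph{coin} with success probability
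\[
\delta\,\theta_a^{\,1-|\mathcal J(\kappa)|}/d.
\]
This is $O(1/d)$, so it is less than $1$ for small $\gamma$. Write $\zeta(\kappa,c)$ for the coin of the class of $c$.
\end{itemize}
For all labels $\ell$ and all $x\in X$ we now define events $A_a(\ell,x)$, meaning that $x$ is available after round $a$, and events $H_a(\ell,x)$, called the \emph{hits} of round $a$. Let $A_0(\ell,x)$ be the event $\xi(y(\ell),x)=\ell$. For $a\geq1$, write $\ell=\kappa[J]$ with $\kappa$ an $a$-pattern. Call $c\in Q_J(x)$ \emph{eligible} if
\[
A_{a-1}(\kappa[J'],c)\ \text{ holds for every }J'\in\mathcal J(\kappa)\setminus\{J\}.
\]
Let $H_a(\ell,x)$ be the event that $\zeta(\kappa,c)$ succeeds for some eligible $c\in Q_J(x)$, and put $A_a(\ell,x)=A_{a-1}(\ell,x)\setminus H_a(\ell,x)$.

These events have the following invariance:
\begin{equation}\label{inv}
A_a(\ell,x)\text{ and }H_a(\ell,x)\text{ depend on $x$ only through its class under }\sim_{J_{>a}}.
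\end{equation}
For $A_0$ this holds because $J_{>0}\subseteq W(y(\ell))$. Let $a\geq1$ and $x\sim_{J_{>a}}x'$. Then $x$ and $x'$ agree on all coordinates with colour in $J=J_a$. By (C2), the map $c\mapsto c+x+x'$ is a bijection from $Q_J(x)$ to $Q_J(x')$, and it preserves classes under $\sim_{J_{>a}}$. So it preserves coins and, by induction, eligibility. This proves \eqref{inv}.

For an $a$-pattern $\kappa$, let $C_\kappa$ be the set of $c\in X$ such that $h(c)=z(\kappa)$, the coin $\zeta(\kappa,c)$ succeeds, and $A_{a-1}(\kappa[J],c)$ holds for \emph{every} $J\in\mathcal J(\kappa)$. Let $C$ be the union of the sets $C_\kappa$ over all $a$ and $\kappa$. We claim that
\begin{equation}\label{covered}
N(x)\cap C\neq\varnothing\quad\text{if }h(x)=y(\ell),\ A_0(\ell,x)\text{ holds and }A_m(\ell,x)\text{ fails}.
\end{equation}
Indeed, take the least $a$ for which $H_a(\ell,x)$ holds. Write $\ell=\kappa[J]$, and let $c\in Q_J(x)$ be an eligible point whose coin succeeds. Then $h(c)=z(\kappa)$. Since $c\sim_Jx$ and $J\subseteq J_{>a-1}$, the event $A_{a-1}(\ell,c)$ equals $A_{a-1}(\ell,x)$ by \eqref{inv}, and so it holds. Together with eligibility, this gives $c\in C_\kappa$.

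\smallskip
\emph{Step 3: Asymptotic independence.} The \emph{basic variables} are the selectors, which we assign to round $0$, and the indicators of the hits $H_a(\ell,x)$ with $x\in X_a$. Two hits count as the same variable if they have the same $a$, the same $\ell$ and the same class of $x$ under $\sim_{J_{>a}}$.

\smallskip
\emph{Claim. For each fixed $k$, the joint distribution of any $k$ distinct basic variables is within $o(1)$, in total variation, of the product distribution in which selectors have their given laws and hits have probability $1-e^{-\delta}$. The error is uniform in the choice of the variables.}

\smallskip
We use induction on the latest round $a$ that occurs, for all $k$ at once. The case $a=0$ holds by construction. Let $a\geq1$, and consider a hit $H_a(\kappa[J],x)$ with $x\in X_a$. We first count its eligible points.

Let $c\in Q_J(x)\cap X_{a-1}$. For each $J'\in\mathcal J(\kappa)\setminus\{J\}$, the eligibility of $c$ prescribes the value of one selector and the failure of $a-1$ earlier hits. All these basic variables are distinct, because different sets $J'$ give different labels and different targets. By induction, $c$ is eligible with probability $\beta+o(1)$, where $\beta=\theta_a^{|\mathcal J(\kappa)|-1}$.

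Next let $c,c'\in Q_J(x)\cap X_{a-1}$ be such that $x+c$ and $x+c'$ are disjoint. Then $c$ and $c'$ differ at a coordinate of every colour in $J$. Fix $J'\in\mathcal J(\kappa)\setminus\{J\}$, and put $W'=W(y(\kappa[J']))$. All the sets that occur in $\kappa$ are contained in $W'$. Since $\mathcal F$ is separated, it follows that $J\not\subseteq W'$. Hence $c\not\sim_Zc'$ for every $Z\subseteq W'$. So the basic variables that decide the eligibility of $c$ are distinct from those for $c'$. By induction, both points are eligible with probability $\beta^2+o(1)$.

The definition of $X_a$ and \eqref{pairs} show that we have omitted only $o(d)$ points and $o(d^2)$ pairs. The number of eligible points therefore has mean $(\beta+o(1))d$ and variance $o(d^2)$. Thus it is $(\beta+o(1))d$ with probability $1-o(1)$.

Distinct points of $Q_J(x)$ have distinct coins, because $J\cap J_{>a}=\varnothing$. We check that two distinct hits of round $a$ have only $o(d)$ coins in common. They have none unless their patterns agree, so let them be $H_a(\kappa[J],x)$ and $H_a(\kappa[J'],x')$. Suppose that $x+F\in Q_J(x)$ and $x'+F'\in Q_{J'}(x')$ have the same coin. Then $F+F'=F_0$, where $F_0$ is the part of $x+x'$ with colours outside $J_{>a}$. If $F=F'$, then $J=J'$ and $x\sim_{J_{>a}}x'$, so the hits are the same. Hence $F\neq F'$. As $|F|=|F'|=r$, the set $F$ meets the fixed set $F_0$, and $|F_0|\leq2r$. By (C4) there are at most $2r\gamma b=o(d)$ such sets $F$.

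Now take $k$ distinct basic variables of rounds at most $a$. Condition on all selectors and on all coins of rounds before $a$. This determines the variables of the earlier rounds and all eligible sets of round $a$. With probability $1-o(1)$, each of the chosen hits of round $a$ has the number of eligible points found above. The probability that some coin common to two of these hits succeeds is $o(d)\cdot O(1/d)=o(1)$. When the common coins are ignored, the hits are conditionally independent, and each has probability
\[
1-\Big(1-\frac{\delta}{\beta d}\Big)^{(\beta+o(1))d}=1-e^{-\delta}+o(1),
\]
with its own value of $\beta$. The induction hypothesis for the earlier variables now gives the Claim.

\smallskip
\emph{Step 4: Counting.} Let $\kappa$ be an $a$-pattern. For $c\in X_m$, the Claim gives
\[
\Pr(c\in C_\kappa)=2^{-K}\cdot\frac{\delta\,\theta_a^{\,1-|\mathcal J(\kappa)|}}{d}\cdot\big(\theta_a^{|\mathcal J(\kappa)|}+o(1)\big)=\frac{\delta\theta_a+o(1)}{2^Kd}.
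\]
For the remaining $o(|X|)$ points this probability is $O(1/d)$. By \eqref{patterns},
\[
\mathbb E\,\frac{b|C|}{|X|}\leq(1+\eta)\sum_{a=1}^m\delta e^{-\delta(a-1)}+o(1)\leq(1+\eta)^2+o(1).
\]

Let $Y$ be the set of $x$ with $N(x)\cap C=\varnothing$. For $x\in X_m$, the events on the right of \eqref{covered} are disjoint for different labels. By the Claim, each has probability $(1-e^{-\delta m}+o(1))/(2^KD)$. There are at least $(1-\eta)2^KD$ labels, so $\mathbb E|Y|\leq(2\eta+o(1))|X|$. Some outcome therefore satisfies
\[
\frac{b|C|}{|X|}+\frac{|Y|}{\sqrt\eta\,|X|}\leq(1+\eta)^2+2\sqrt\eta+o(1).
\]
If $\eta$ and then $\gamma$ are small enough, it has $|C|\leq(1+\varepsilon)|X|/b$ and $|Y|\leq\varepsilon|X|$.
\end{proof}

We return to permutations. The first application needs no metric and no symmetry of the error set.

\begin{cor}\label{sets}
For every $s\geq2$ and $\varepsilon>0$ there is $\gamma>0$ with the following property. Let $B\subseteq S_n$ be non-empty. Suppose that each element of $B$ moves exactly $s$ points, and that each point is moved by at most $\gamma|B|$ elements of $B$. Then there is $C\subseteq S_n$ with
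\[
\|\widehat B\widehat C-\widehat{S_n}\|\leq\varepsilon\,n!.
\]
\end{cor}
\begin{proof}
Identify $\pi$ with the subset $\{(i,\pi(i)):i\in[n]\}$ of $\Omega=[n]^2$, and put $N(\pi)=B^{-1}\pi$. For $g\in B$, the symmetric difference $F$ of $\pi$ and $g^{-1}\pi$ has two elements for each point moved by $g$. If $\pi'$ agrees with $\pi$ on $F$, then $\pi'(i)=\pi(i)$ for every $i$ moved by $g$, and so $g^{-1}\pi'=\pi'+F$. This proves (C1) and (C2) with $r=2s$. Conditions (C3) and (C4) hold with $b=|B|$. Now apply Theorem \ref{general} with $\varepsilon/3$, and then Proposition \ref{norm}.
\end{proof}

\begin{rem}
The condition involving $\gamma$ cannot be dropped. If $B=\{g,g^{-1}\}$ for a $3$-cycle $g$, then the coefficients of $\widehat B\widehat C$ have an even sum on each right coset of $\langle g\rangle$. Hence $\|\widehat B\widehat C-\widehat{S_n}\|\geq n!/3$ for every $C$.
\end{rem}

\begin{lem}\label{metrics}
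Fix a metric and a radius $t$ as in Theorem \ref{main}. There are constants $r,k\geq1$ and $c_0>0$ such that $b_n\sim c_0n^k$, and such that for large $n$ the set $S_n$ can be identified with an $(r,o(1))$-channel of degree $b_n$ in which $N(\pi)\subseteq B_t\pi$.
\end{lem}
\begin{proof}
The upper bounds in (C3) will follow from $N(\pi)\subseteq B_t\pi$. For three of the metrics we use the encoding in the proof of Corollary \ref{sets}, with a set $B\subseteq B_t$ of size $(1-o(1))b_n$.

For the Kendall $\tau$-metric, let $B$ consist of the $\binom{n-t}{t}$ products of $t$ disjoint adjacent transpositions. An element of $B_t$ is determined by its inversion vector, which has $n-1$ non-negative entries with sum at most $t$. So $b_n\leq\binom{n+t-1}{t}$ and $|B|\sim b_n\sim n^t/t!$.

For the transposition metric, let $B$ consist of the products of $t$ disjoint transpositions. The other elements of $B_t$ move fewer than $2t$ points, so $|B|\sim b_n\sim n^{2t}/(2^tt!)$. For the Hamming metric, let $B$ consist of the permutations that move exactly $t$ points. Then $|B|\sim b_n\sim D_tn^t/t!$, where $D_t>0$ is the number of derangements of $[t]$. In all three cases each point is moved by $O(|B|/n)$ elements of $B$, as (C4) requires.

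For the Ulam metric we need another encoding. Identify $\pi$ with the set of arcs of the directed path $0,\pi(1),\ldots,\pi(n),n+1$. Choose an unordered collection of $t$ pairs, each consisting of a subpath $u\,v\,u'$ and a subpath $w\,w'$, with all $5t$ vertices distinct. For each pair, move $v$ to the place between $w$ and $w'$. This replaces the arcs $uv$, $vu'$, $ww'$ by the new arcs $uu'$, $wv$, $vw'$. Let $N(\pi)$ be the set of all permutations obtained in this way.

Condition (C1) holds with $r=6t$. The same operation can be applied to any permutation whose path contains the removed arcs, and it changes the same arcs. This gives (C2). The removed and added arcs determine the chosen collection, so $|N(\pi)|=(1-O(1/n))n^{2t}/t!$. On the other hand, at most $t$ moves leave some $n-t$ symbols in their original order. Hence
\[
b_n\leq\binom nt\frac{n!}{(n-t)!}\leq\frac{n^{2t}}{t!}.
\]
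This gives (C3) and the asymptotics of $b_n$. Finally, an arc is changed only if its tail is one of the $5t$ chosen vertices. This happens for $O(n^{2t-1})$ choices, which gives (C4).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{metrics}, Theorem \ref{general} and Proposition \ref{norm}, there are codes $C_n\subseteq S_n$ and positive numbers $\varepsilon_n\to0$ with
\begin{equation}\label{tile}
\|\widehat{B_t}\widehat{C_n}-\widehat{S_n}\|\leq\varepsilon_n\,n!.
\end{equation}
Let $a_\pi$ be the number of codewords within distance $t$ of $\pi$. Then \eqref{tile} says that $\sum_\pi|a_\pi-1|\leq\varepsilon_nn!$. Since $\sum_\pi a_\pi=b_n|C_n|$, this proves (1).

For (2), let $\mu_n\,n!/b_n$ be the least size of a code with covering radius at most $t$, so that $\mu_n\geq1$. Fix $0<\alpha<1$, and put $n''=\lfloor\alpha n\rfloor$ and $n'=n-n''$. Let $Y\subseteq S_{n'}$ be the set left uncovered by $C_{n'}$, and let $C''$ be an optimal covering code of $S_{n''}$. Consider the Young subgroup $S_{n'}\times S_{n''}$, acting on the first $n'$ and the last $n''$ positions. Each of its elements is within distance $t$ of
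\[
(C_{n'}\times S_{n''})\cup(Y\times C'').
\]
Translating this set to every right coset gives a covering code of $S_n$. Since $|Y|=o(n'!)$ and $b_n\sim c_0n^k$, we obtain
\[
\mu_n\leq(1-\alpha)^{-k}+o(1)+o(1)\,\mu_{\lfloor\alpha n\rfloor}.
\]
The coefficient of $\mu_{\lfloor\alpha n\rfloor}$ is eventually less than $1/2$, so the sequence $\mu_n$ is bounded. The same inequality then gives $\limsup\mu_n\leq(1-\alpha)^{-k}$. Letting $\alpha\to0$ proves (2).

For (3), count the pairs consisting of a codeword and a point of its ball that also lies in another ball. Their number is
\[
\sum_{\pi:\,a_\pi\geq2}a_\pi\leq2\sum_\pi|a_\pi-1|\leq2\varepsilon_nn!.
\]
So at most $2\sqrt{\varepsilon_n}\,n!/b_n$ codewords have more than $\sqrt{\varepsilon_n}\,b_n$ such points. Deleting these codewords from $C_n$ proves (3).
\end{proof}

\section{Conclusion}
For every fixed radius, the equation $\widehat{B_t}\widehat C=\widehat{S_n}$ of a perfect code can be solved with relative error $o(1)$ in the Kendall $\tau$, Ulam, Hamming and transposition metrics. This includes the lengths for which it is known to have no exact solution. We have deduced the asymptotic size of optimal covering codes, and of optimal codes with vanishing probability of decoding failure.

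We have not decided whether $P(n,3)\sim(n-1)!$. Our construction leaves a small part of every ball uncontrolled, and balls may meet there. Theorem \ref{main}(3) does restrict the possible proofs of a bound $P(n,3)\leq(1-c)(n-1)!$ with $c>0$ fixed: any such proof must fail as soon as each ball may share a suitable vanishing proportion of its points with other balls. It would also be useful to have explicit codes and reasonable rates of convergence, which our argument does not provide.

\end{document}
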